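# The Price of Variable Inputs in Operator Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable-input operator networks accept sensors whose positions change from sample to sample. We determine what this flexibility costs, compared with choosing the best Lipschitz DeepONet of size $S$ separately for each sensor layout. We consider Lipschitz operators, independent uniformly distributed sensors, and inputs from an unknown distribution on functions of $d$ variables with $s>d/2$ bounded derivatives. No relation between the networks for different layouts is assumed.

For at least polylogarithmically many sensors and parameters, we find, up to logarithmic factors, the worst-case numbers of training samples and stored bits needed to match this benchmark within a constant factor plus a remainder. Both are polynomial. With $n$ samples, polylogarithmically many sensors and Lipschitz constant one, the root mean square remainder deteriorates from $(S/n)^{1/2}$ to $(S/n)^{s/(4s+d)}$. This loss disappears at an explicit number of sensors.

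Network size behaves differently. Under the learning with errors assumption, there are problems for which all but a vanishing fraction of layouts admit an exact DeepONet of polynomial size, while no variable-input network of polynomial size and precision, given the same sensors, does asymptotically better than predicting zero.

## 1 Introduction

Operator learning approximates maps between function spaces, such as solution operators of PDEs, from examples. A model sees its input function through finitely many sensors. In a DeepONet [10, 9], the sensor layout is the same for all training and test samples, so the weights can be adapted to it.

Measured data often violate this requirement. Prasthofer, De Ryck and Mishra [13] therefore introduced the Variable-Input Deep Operator Network (VIDON), which accepts a new layout with each sample. They proved approximation results for several PDEs. They also found that VIDON needs more storage and training time than DeepONet, and suggested that this may be the price of flexibility. We ask whether such a price is unavoidable, and how large it can be.

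There are two obvious ways to handle changing layouts. One can interpolate to a common grid, but this introduces an interpolation error that a network adapted to its layout may avoid entirely. Alternatively, one can train a separate network for each layout. However, there are exponentially many distinguishable layouts, and the test layout will not have occurred in training. It is thus unclear whether layout-specific accuracy can be reached from polynomially many samples at all.

We show that it can, and we identify the cost. Suppose that there are $m$ uniform random sensors and that the inputs have $s>d/2$ bounded derivatives. Let the operator and the benchmark networks be $\Lambda$-Lipschitz, and let $\sigma=\min\{1,\Lambda m^{-s/d}\}$ be the scale of the interpolation error. The table gives the worst-case cost of matching the benchmark within a constant factor plus a root mean square remainder $\epsilon\ll\sigma$. Logarithmic factors are omitted, and $m,S$ are at least polylogarithmic.

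| | Fixed layout (sufficient) | Variable layouts (necessary and sufficient) |
|---|---|---|
| Training samples | $S\epsilon^{-2}$ | $S\epsilon^{-2}+S(\sigma/\epsilon)^4(\Lambda/\epsilon)^{d/s}$ |
| Stored bits | $S$ | $S(\sigma/\epsilon)^2(\Lambda/\epsilon)^{d/s}$ |

These bounds are unconditional. Our last result shows, under a standard cryptographic assumption, that a predictor with a short description may still require a network of superpolynomial size.

Section 2 describes the setting and Section 3 states the results. The proofs are in the supplementary material (**SM**).

## 2 Fixed and variable sensor layouts

**Setting.** Let $D=(\mathbb R/\mathbb Z)^d$ and $U=[0,1]^d$. Fix an integer $s>d/2$ and a number $\Lambda\ge1$. Let $\mathcal B$ be the closed unit ball of $W^{s,\infty}(D)$. A *problem* consists of a probability measure $\mu$ on $\mathcal B$ and an operator $\mathcal G:\mathcal B\to C(U)$ with
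$$\|\mathcal G(u)\|_\infty\le1,\qquad \|\mathcal G(u)-\mathcal G(u')\|_\infty\le\Lambda\|u-u'\|_\infty .$$

A *layout* is a tuple $X=(x_1,\dots,x_m)$ of points of $D$. Unless stated otherwise, these points are independent and uniform. A sample is
$$(X,\,u(X),\,y,\,Y),\qquad Y=\mathcal G(u)(y),$$
where $X$, $u\sim\mu$ and the uniform point $y\in U$ are independent. A *learner* receives $n\ge2$ independent samples and returns a predictor $f(X,v,y)$. It does not know $\mu$ or $\mathcal G$.

The risk $\mathcal R(f)=\mathbb E|f(X,u(X),y)-Y|^2$ is minimized by $f^*=\mathbb E[Y\mid X,u(X),y]$. We study the excess risk
$$\mathscr E(f)=\mathcal R(f)-\mathcal R(f^*)=\mathbb E|f-f^*|^2 .$$

Constants $c,C,\ell_0>0$ depend only on $s$ and $d$. Logarithmic factors are expressed through an integer $\ell\ge\ell_0$ such that $m,n,S,\Lambda\le2^\ell$.

**The benchmark.** Write $\operatorname{clip}$ for the projection onto $[-1,1]$. Let $\mathcal H$ be the class of DeepONets
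$$h(v,y)=\operatorname{clip}\Big(\tau_0(y)+\sum\nolimits_i\beta_i(v)\tau_i(y)\Big),\qquad v\in[-1,1]^m,$$
that are $\Lambda$-Lipschitz in $v$ for the maximum norm. The branch and trunk nets are ReLU networks of depth at most $\ell$. Together they have at most $S$ nonzero parameters, each bounded by $2^{4s\ell}$. Define
$$\mathrm{App}=\mathbb E_X\ \inf_{h\in\mathcal H}\ \mathbb E\big[\,|h(u(X),y)-f^*|^2\mid X\big].$$

The infimum is inside the expectation, so every layout has its own network. If all training and test samples share one layout, least squares attains expected excess risk at most
$$C\,\mathrm{App}+\ell^C S/n \tag{2.1}$$
by the standard **SM** Lemmas A.2 and A.3. We seek the counterpart of (2.1) when every sample has a new layout.

**Synthetic training sets.** Our predictors are parametrized by a list $\theta=(u_i,y_i,Y_i)_{i\le k}$ containing complete input functions. Given a test layout $X$, the predictor evaluates the $u_i$ on $X$, trains a fixed-layout model on the result, and applies it to the test readings. One list therefore serves all layouts. The learner never observes a complete function. It treats $\theta$ as an unknown parameter and averages over it.

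**Related work.** Statistical rates for holomorphic operators with fully observed inputs are obtained in [15, 8]; see also the survey [4]. Transitions between sparse and dense sampling are known for mean estimation [5] and functional linear regression [18]. Limits imposed by the latent dimension of pooled architectures are studied in [17, 20]. Our lower bounds do not depend on pooling.

The closest statistical work concerns prediction with missing values. The bounds of [2] for pattern-specific linear predictors allow informative missingness, but can grow with the number of patterns. The guarantees of [11] for neural networks group patterns with similar regression functions. We instead assume that the layout is independent of the input, and need no such grouping.

We use the progressive mixture rule of Catoni and Yang [6, 19]. The idea of representing many statistics by one small synthetic database appears in differential privacy [3]. Our lower bounds borrow from random access codes [1], secret sharing [16], and the dual form [7] of Regev's encryption scheme [14].

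## 3 Rigorous analysis of the price of flexibility

**A transfer theorem.** Our first result holds for any law $P$ of $(u,y,Y)$ with $|Y|\le1$, and any law of a layout $X$ independent of this triple. Consider any measurable training algorithm that takes $X$ and $k$ samples observed on $X$, and returns a $[-1,1]$-valued predictor for that layout. Let $\mathcal R_{\rm fix}(k)$ be its expected risk, averaged over $X$.

**Theorem 3.1.** *For every probability measure $\pi$ on triples $(u,y,Y)$, there is a variable-layout learner, depending only on $\pi$, $k$ and the training algorithm, such that*
$$\mathbb E\,\mathcal R(\hat f)\le\mathcal R_{\rm fix}(k)+\frac{8k\,\mathrm{KL}(P\,\|\,\pi)}{n+1}.$$

The number of layouts does not appear. For sensor failures on a grid, this has the following consequence. Both results are proved in **SM** B.1.

**Corollary 3.2.** *Suppose that the input consists of $N$ readings of $b$ bits each and that the output is a scalar in $[-1,1]$. Let the set $X$ of working sensors be independent of both. For each $X$, let $\mathcal H_X$ be a known class of at most $e^S$ predictors with values in $[-1,1]$. There is a learner such that, for all these distributions,*
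$$\mathbb E\,\mathcal R(\hat f)\le\mathbb E_X\min_{h\in\mathcal H_X}\mathbb E\big[(h-Y)^2\mid X\big]+16\sqrt{S(Nb+1)/n}.$$

**Training data.** We return to the setting of Section 2. Put
$$\sigma=\min\{1,\Lambda m^{-s/d}\},\qquad 
\epsilon_n=\min\Big\{\sigma,\ \big(\sigma^4\Lambda^{d/s}S/n\big)^{s/(4s+d)}\Big\}.$$

**Theorem 3.3.**

*(i) There is a learner such that, for every problem,*
$$\mathbb E\,\mathscr E(\hat f)\le C\,\mathrm{App}+\ell^{C}\big(S/n+\epsilon_n^2\big).$$

*(ii) Let $m\ge\ell^6$ and $\ell^6\le S\le n$. For every learner, even one that observes entire output functions, there is a problem with*
$$\mathbb E\,\mathscr E(\hat f)\ge\ell\,\mathrm{App}+\ell^{-C}\big(S/n+\epsilon_n^2\big).$$

Thus the remainder in (i) is optimal up to logarithms, even if a logarithmic factor is allowed in front of $\mathrm{App}$.

To interpret the result, take $\Lambda=1$ and ignore logarithms. With polylogarithmically many sensors, the remainder is $(S/n)^{2s/(4s+d)}$. Its exponent is less than half of that in (2.1), however smooth the inputs are. The fixed-layout rate is recovered exactly when
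$$m\gtrsim(n/S)^{d(2s+d)/(8s^2)} .$$
This requires fewer sensors than the $(n/S)^{d/(2s)}$ needed to make the interpolation error negligible.

**Storage.** A *$B$-bit model class* is a list $\mathcal F$ of at most $2^B$ predictors, chosen without knowledge of the problem and possibly at random. Put
$$B_\epsilon=S(\sigma/\epsilon)^2(\Lambda/\epsilon)^{d/s}.$$

**Theorem 3.4.** *Let $2^{-2s\ell}\le\epsilon\le\sigma$.*

*(i) There is an $\ell^CB_\epsilon$-bit model class such that, for every problem,*
$$\mathbb E\min_{f\in\mathcal F}\mathscr E(f)\le C\,\mathrm{App}+\ell^C\epsilon^2 .$$

*(ii) Let $m,S\ge\ell^6$. For every $\ell^{-4}B_\epsilon$-bit model class, there is a problem with*
$$\mathbb E\min_{f\in\mathcal F}\mathscr E(f)\ge\ell\,\mathrm{App}+\ell^{-C}\epsilon^2 .$$

Part (ii) applies to any architecture stored in finite precision. Since $B_\epsilon\ge mS$, the worst-case storage overhead is at least a factor $m$, up to logarithms.

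We outline the proofs, which are in **SM** B.2 and B.3. A preliminary estimate reduces the uncertainty to the scale $\sigma$. A synthetic training set of $S(\sigma/\epsilon)^2$ functions then suffices, and each function costs $(\Lambda/\epsilon)^{d/s}$ bits. Conversely, we hide about $B_\epsilon$ independent signs in $\mu$. A typical layout needs at most $S$ of them, and one sample reveals only about $(\epsilon/\sigma)^2$ bits.

**Network size.** The last result uses the following decisional learning with errors (LWE) assumption [14].

**Assumption 3.5.** *Let $q$ be the least prime above $\lambda^9$, and let $r=\lceil2\lambda\log_2q\rceil$. Let $A\in\mathbb F_q^{(r+1)\times\lambda}$ and $\kappa\in\mathbb F_q^\lambda$ be uniform. Let $e$ have independent entries obtained by rounding centered Gaussians of standard deviation $q/\lambda^2$. Then circuits of size polynomial in $\lambda$ distinguish $(A,A\kappa+e)$ from uniform with advantage $o(1)$.*

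**Theorem 3.6.** *For every sufficiently large $m=\lambda^3$, there is a problem with $S,\Lambda\le m^C$ and $\ell\le C\log m$, whose outputs are almost surely the constant functions $\pm1$, such that:*

*(i) With probability $1-O(1/m)$, the layout admits a DeepONet in $\mathcal H$ with zero risk.*

*(ii) A variable-layout learner attains expected risk $O(1/m)$ from $m^C$ samples.*

*(iii) Under Assumption 3.5, every sequence of variable-input predictors on these $m$ sensors that can be evaluated within $o(1)$ by polynomial-size circuits has risk at least $1-o(1)$. This includes VIDONs with ReLU or tanh activations, polynomial size, and weights bounded by $2^{\operatorname{poly}(m)}$.*

The zero predictor has risk one. In the proof (**SM** B.4), the layout determines a public key and the readings encrypt the output. A fixed-layout network can store the corresponding secret key in its weights.

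## 4 Discussion

The overhead suggested in [13] is unavoidable in the worst case. It is polynomial for data and storage, with the exponents given by Theorems 3.3 and 3.4. For network size it can be superpolynomial, under LWE.

The results have limitations. Independence of layout and input excludes meshes adapted to the solution. Our learners are not computationally efficient, and Theorem 3.6 rules out a general efficient replacement under its assumption. That theorem compares networks with the same sensors, and gives no hardness if the variable-input network receives more. Finally, the lower bounds use specially constructed problems. The price for a particular PDE and input distribution may be smaller.

## References

[1] A. Ambainis, A. Nayak, A. Ta-Shma, U. Vazirani. Dense quantum coding and quantum finite automata. *J. ACM* 49, 2002.

[2] A. Ayme, C. Boyer, A. Dieuleveut, E. Scornet. Near-optimal rate of consistency for linear models with missing values. *ICML*, 2022.

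[3] A. Blum, K. Ligett, A. Roth. A learning theory approach to noninteractive database privacy. *J. ACM* 60, 2013.

[4] S. Brugiapaglia, N. R. Franco, N. H. Nelsen. A short tour of operator learning theory: Convergence rates, statistical limits, and open questions. arXiv:2603.00819.

[5] T. T. Cai, M. Yuan. Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Statist.* 39, 2011.

[6] O. Catoni. *Statistical Learning Theory and Stochastic Optimization.* Springer, 2004.

[7] C. Gentry, C. Peikert, V. Vaikuntanathan. Trapdoors for hard lattices and new cryptographic constructions. *STOC*, 2008.

[8] L. D. Hoang, S. Wang, J. Zech. Minimax operator learning for holomorphic maps between Hilbert spaces. arXiv:2610.07295.

[9] S. Lanthaler, S. Mishra, G. E. Karniadakis. Error estimates for DeepONets: A deep learning framework in infinite dimensions. *Trans. Math. Appl.* 6, 2022.

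[10] L. Lu, P. Jin, G. E. Karniadakis. DeepONet: Learning nonlinear operators for identifying differential equations based on the universal approximation theorem of operators. arXiv:1910.03193.

[11] T. Ma, T. Wang, R. J. Samworth. Deep learning with missing data. Preprint, 2025.

[12] F. J. Narcowich, J. D. Ward, H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* 74, 2005.

[13] M. Prasthofer, T. De Ryck, S. Mishra. Variable-input deep operator networks. arXiv:2205.11404.

[14] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM* 56, 2009.

[15] N. Reinhardt, S. Wang, J. Zech. Statistical learning theory for neural operators. arXiv:2412.17582.

[16] A. Shamir. How to share a secret. *Commun. ACM* 22, 1979.

[17] A. Syed, A. Nambiar, J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.

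[18] S. Yan, F. Yao. Functional linear regression from sparse to dense designs: a pooling-ridge method and minimax optimality. arXiv:2608.25468.

[19] Y. Yang. Combining different procedures for adaptive regression. *J. Multivariate Anal.* 74, 2000.

[20] R. Young. Characterizing the representational capacity of neural processes. arXiv:2605.24210.

## A Notation and preliminaries

We write $\|\cdot\|$ for the $L^2$ norm under the test distribution, and $|z|_k^2=k^{-1}\sum_iz_i^2$ for $z\in\mathbb R^k$. Put $\delta=2^{-4s\ell}$. Ties in finite minimizations are broken by a fixed ordering. The following lemmas are standard.

**Lemma A.1** (see [6, 19])**.** *Suppose that the label and all predictors $f_\theta$ lie in a common interval of length $B$, which may depend on the covariates. For every prior $\pi$, there is an estimator based on $n\ge0$ samples such that, for every probability measure $\rho$,*
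$$\mathbb E\,\mathcal R(\hat f)\le\int\mathcal R(f_\theta)\,d\rho+\frac{2B^2\,\mathrm{KL}(\rho\|\pi)}{n+1}.$$

*Proof.* Let $L_i$ be the squared loss on sample $i$, including one extra test sample, and put $\beta=1/(2B^2)$. Let $f_i$ be the mean of $f_\theta$ under the measure proportional to $\exp(-\beta\sum_{j\le i}L_j(f_\theta))\,d\pi$. Since $e^{-\beta t^2}$ is concave on $[-B,B]$, telescoping gives
$$\sum_{i=0}^nL_{i+1}(f_i)\le-\frac1\beta\log\int e^{-\beta\sum_{j\le n+1}L_j(f_\theta)}d\pi\le\int\sum_{j\le n+1}L_j(f_\theta)\,d\rho+\frac{\mathrm{KL}(\rho\|\pi)}\beta .$$
Take expectations and let $\hat f$ be the average of $f_0,\dots,f_n$. ∎

**Lemma A.2.**

*(a) Let $\Phi$ be a finite class of $[0,B]$-valued functions, and let $P_k$ be the empirical measure of $k$ independent draws from $P$. Then*
$$\mathbb E\max_{\phi\in\Phi}(P\phi-2P_k\phi)\le2B\log|\Phi|/k .$$

*(b) Let $Y=f+\xi\in\mathbb R^k$, where the $\xi_i$ are independent, centered and bounded by $B$. The least squares estimate $\hat h$ in a finite set $V\subset\mathbb R^k$ satisfies*
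$$\mathbb E|\hat h-f|_k^2\le3\min_{h\in V}|h-f|_k^2+CB^2\log(2|V|)/k .$$

*Proof.* (a) The inequality $e^{-t}\le1-t/2$ on $[0,1]$ gives $\mathbb E\exp(k(P\phi-2P_k\phi)/(2B))\le1$. Sum over $\Phi$ and use Jensen's inequality.

(b) For fixed $h\in V$,
$$|\hat h-f|_k^2\le|h-f|_k^2+\tfrac14|\hat h-h|_k^2+4\max_{h'\ne h}\frac{\langle\xi,h'-h\rangle_k^2}{|h'-h|_k^2}.$$
Use $|\hat h-h|_k^2\le2|\hat h-f|_k^2+2|h-f|_k^2$, and bound the maximum by Hoeffding's inequality. ∎

**Lemma A.3.** *The class $\mathcal H$ has a $\delta$-net $\mathcal H'\subset\mathcal H$ in the supremum norm with $\log|\mathcal H'|\le CS\ell^2$.*

*Proof.* After unused neurons are removed, there are at most $2^{CS\ell}$ architectures and sparsity patterns. On each, the map from parameters to functions has Lipschitz constant at most $2^{C\ell^2}$. Divide the parameter range into boxes of side $\delta2^{-C\ell^2}$, and keep one member of $\mathcal H$ from each box that contains one. ∎

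**Lemma A.4** (compare [12])**.** *Call a layout regular if any $u,u'\in\mathcal B$ that agree on it satisfy $\|u-u'\|_\infty\le C_1(\ell/m)^{s/d}$. For a suitable $C_1=C_1(s,d)\ge1$, a layout is regular with probability at least $1-\delta$.*

*Proof.* By a union bound over grid cubes, with this probability every point lies within distance $t=C(\ell/m)^{1/d}$ of a sensor. Lift $u-u'$ to $\mathbb R^d$. On any cube of side $C't$, it is within $C(C't)^s$ of a polynomial of degree less than $s$. For large $C'$, Markov's inequality for polynomials bounds the supremum of this polynomial on the cube by twice its maximum over the sensors there. ∎

**Lemma A.5.** *For $0<\eta\le1$, there are a centered Gaussian field $Z$ and a Gaussian measure $\pi_0$ on $C(D)$ such that*
$$\sup_x\mathbb EZ(x)^2\le C\eta^2,\qquad\sup_{u\in\mathcal B}\mathrm{KL}(\operatorname{law}(u+Z)\|\pi_0)\le C\eta^{-d/s}.$$

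*Proof.* Put $J=\eta^{-1/s}$ and $\omega_j=(1+|j|^2)^s$ for $j\in\mathbb Z^d$. In the real Fourier basis, give $\pi_0$ independent centered coefficients of variance $J^{-d}/\omega_j$. Give $Z$ the variances $J^{-d}/\max\{\omega_j,J^{2s}\}$. Since $2s>d$, both fields are continuous, and the variances of $Z$ sum to at most $CJ^{-2s}$. The divergence is at most
$$\frac{J^d}2\sum_j\omega_j\hat u_j^2+\frac12\sum_{\omega_j<J^{2s}}\log\frac{J^{2s}}{\omega_j}\le CJ^d .\qquad∎$$

## B Proofs of Section 3

### B.1 Proof of Theorem 3.1 and Corollary 3.2

For a synthetic training set $\theta$ of length $k$, let $f_\theta$ be the predictor described in Section 2. Since the test layout is independent of $\theta$ and of the test input,
$$\int\mathcal R(f_\theta)\,dP^{\otimes k}(\theta)=\mathcal R_{\rm fix}(k).$$
Apply Lemma A.1 with $B=2$, prior $\pi^{\otimes k}$ and $\rho=P^{\otimes k}$. This proves the theorem.

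For the corollary, round each label randomly to $\pm1$ without bias. This shifts all risks by the same constant. The uniform measure $\pi$ on input–label pairs satisfies $\mathrm{KL}(P\|\pi)\le H:=Nb+1$. For the fixed-layout algorithm, use Lemma A.1 with the uniform prior on $\mathcal H_X$. The total remainder is at most $8S/(k+1)+8kH/n$. Take $k=\lfloor\sqrt{nS/H}\rfloor$. ∎

### B.2 Proof of the upper bounds in Theorems 3.3 and 3.4

The definition of $\epsilon_n$ gives $\epsilon_n\ge\sigma n^{-1/4}\ge2^{-2s\ell}$ and
$$n\le(\sigma/\epsilon_n)^2B_{\epsilon_n},\quad\text{with equality if }\epsilon_n<\sigma. \tag{B.1}$$

Fix $2^{-2s\ell}\le\epsilon\le\sigma$, so that $\delta\le\epsilon^2$. Put $\bar\sigma=\min\{2,C_1\Lambda(\ell/m)^{s/d}\}$. Then $\sigma\le\bar\sigma\le\ell^C\sigma$, and $|Y-f^*|\le\bar\sigma$ almost surely on regular layouts.

Let $h_X\in\mathcal H'$ minimize $\mathbb E[|h-f^*|^2\mid X]$, and call the minimum $e(X)$. Then $\mathbb Ee(X)\le2\,\mathrm{App}+2\delta^2$.

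**Step 1: a preliminary predictor.** Draw an independent reference layout $X_0$. Define
$$I_{X,v}(x)=\max\{u'(x):u'\in\mathcal B,\ u'(X)=v\}.$$
This is measurable because $\mathcal B$ is compact in $C(D)$. For $h\in\mathcal H'$, put
$$f_h(X,v,y)=h(I_{X,v}(X_0),y),\qquad\Delta(h)=\mathbb E\big[(|f_h-Y|-2\bar\sigma)_+^2\mid X_0\big].$$

If $X$ is regular, then $|f_h-h(u(X_0),y)|\le\bar\sigma$. If $X_0$ is regular, then $|f^*(X_0,u(X_0),y)-Y|\le\bar\sigma$. Hence
$$\mathbb E\Delta(h_{X_0})\le\mathbb Ee(X_0)+8\delta\le2\,\mathrm{App}+C\delta. \tag{B.2}$$

Now fix $X_0$ and $h$. Let $\Pi$ be the projection onto $[f_h-2\bar\sigma,f_h+2\bar\sigma]$, and put $f'=\mathbb E[\Pi Y\mid X,u(X),y]$. By Jensen's inequality,
$$\|f'-f^*\|^2\le\Delta(h). \tag{B.3}$$

**Step 2: synthetic data.** Take $Z$ and $\pi_0$ from Lemma A.5 with $\eta=\epsilon/\Lambda$. Let $\widetilde P$ be the law of
$$(u+Z,\ y,\ Y+\bar\sigma\upsilon),$$
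where $Z$ and the uniform variable $\upsilon\in[-1,1]$ are independent of everything else. Let $\pi$ be the product of $\pi_0$ and the uniform measures on $U$ and $[-3,3]$. Put $k=\lceil S\sigma^2/\epsilon^2\rceil$ and $\rho=\widetilde P^{\otimes k}$. Conditioning on $u$ and using convexity of the divergence gives
$$\mathrm{KL}(\rho\|\pi^{\otimes k})\le k\big(C(\Lambda/\epsilon)^{d/s}+\log(3/\bar\sigma)\big)\le C\ell B_\epsilon=:H. \tag{B.4}$$

For $\theta=(\tilde u_i,y_i,\tilde Y_i)_{i\le k}$, let $\hat h_{\theta,X}$ be the least squares estimate in $\mathcal H'$ from the data $(\operatorname{clip}\tilde u_i(X),y_i,\tilde Y_i)$. Define
$$f_{h,\theta}(X,v,y)=\Pi\,\hat h_{\theta,X}(v,y).$$

Fix a regular $X$ and draw $\theta\sim\rho$, writing $\tilde u_i=u_i+Z_i$. Conditionally on all $(u_i(X),y_i,Z_i)$, the errors $\tilde Y_i-f^*(X,u_i(X),y_i)$ are independent, centered and bounded by $2\bar\sigma$.

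Replacing $\operatorname{clip}\tilde u_i(X)$ by $u_i(X)$ changes any network in $\mathcal H'$ by at most $\Lambda\max_j|Z_i(x_j)|$. This quantity has second moment at most $C\ell\epsilon^2$. By Lemma A.2(b), the expected empirical squared distance between $\hat h_{\theta,X}$ and $f^*$ at the points $(u_i(X),y_i)$ is therefore at most
$$C\big(e(X)+\ell\epsilon^2+\bar\sigma^2S\ell^2/k\big)\le Ce(X)+\ell^C\epsilon^2 .$$
Lemma A.2(a), applied with $B=16\bar\sigma^2$, transfers this to a fresh test point:
$$\mathbb E\big[\min\{16\bar\sigma^2,|\hat h_{\theta,X}-f^*|^2\}\mid X\big]\le Ce(X)+\ell^C\epsilon^2 .$$

Since $\Pi f'=f'$, we have
$$|f_{h,\theta}-f'|\le\min\{4\bar\sigma,|\hat h_{\theta,X}-f^*|\}+|f^*-f'|.$$
Irregular layouts contribute at most $C\delta$ to the squared error. Together with (B.3), this proves
$$\int\mathscr E(f_{h,\theta})\,d\rho\le C\big(\mathrm{App}+\Delta(h)\big)+\ell^C\epsilon^2. \tag{B.5}$$

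**Step 3: training data.** Take $\epsilon=\epsilon_n$. Choose $h$ by minimizing the empirical version of $\Delta$ on half of the samples. Lemma A.2(a) and (B.2) give
$$\mathbb E\Delta(h)\le C\,\mathrm{App}+CS\ell^2/n .$$

If $\epsilon_n=\sigma$, return $f_h$. The claim follows from (B.3) and $|f_h-f'|\le2\bar\sigma$.

Otherwise, apply Lemma A.1 to the remaining samples, with labels $\Pi Y$, predictors $f_{h,\theta}$ and prior $\pi^{\otimes k}$. Conditionally on $X_0$ and $h$, it gives
$$\mathbb E\|\hat f-f'\|^2\le\int\|f_{h,\theta}-f'\|^2d\rho+C\bar\sigma^2H/n .$$
By (B.1), the last term is at most $\ell^C\epsilon_n^2$. Now (B.3) and (B.5) prove Theorem 3.3(i).

**Step 4: storage.** Take $h=h_{X_0}$. Let $\Theta$ be the set of $\theta$ for which $\mathscr E(f_{h,\theta})$ is at most twice the right side of (B.5). Then $\rho(\Theta)\ge1/2$. Data processing in (B.4) gives
$$H\ge\tfrac12\log\frac1{\pi^{\otimes k}(\Theta)}-\log2,$$
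so $\pi^{\otimes k}(\Theta)\ge e^{-2H}/4$.

Draw $\lceil4e^{2H}/\delta\rceil$ independent parameters from $\pi^{\otimes k}$. One of them lies in $\Theta$ with probability at least $1-\delta$. Let $\mathcal F$ consist of all $f_{h',\theta}$ with $h'\in\mathcal H'$ and $\theta$ among these draws. This list does not depend on the problem, and $\log_2|\mathcal F|\le\ell^CB_\epsilon$. The predictors are bounded, so (B.2) and (B.5) prove Theorem 3.4(i). ∎

### B.3 Proof of the lower bounds in Theorems 3.3 and 3.4

Fix $2^{-2s\ell}\le\epsilon\le\sigma$ and $m,S\ge\ell^6$. Call a quantity *negligible* if, for every fixed $C$, it is below $2^{-C\ell}$ for large $\ell$.

**Step 1: parameters and sites.** Put
$$p=\ell^{-2},\quad K=\lceil\sigma^2/\epsilon^2\rceil,\quad a=\ell^{-3}K^{-1/2},\quad N=\lfloor m/\ell^3\rfloor,\quad R=\big\lceil\ell^3(\Lambda/\epsilon)^{d/s}/m\big\rceil .$$
Let $T=2^r$ be the largest power of two not exceeding $S/\ell^3$. Let $w$ be the least integer with $NKp^w\le1$, and put $\nu=NKp^{w+1}$. For large $\ell$,
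$$1\le w\le\ell,\qquad p^2<\nu\le p,\qquad TNRK\ge B_\epsilon/(4\ell^3). \tag{B.6}$$

Choose disjoint open cubes in $D$, called *sites*, as follows:

- $r$ *index sites* of volume $\ell^{-2}$;
- $\ell$ *share sites* of volume $p/m$;
- $N$ groups, each containing $w$ blocks of $\ell^3$ *gate sites* of volume $p/m$, and $R$ *payload sites* of volume $p/(mR)$.

The total volume is $O(1/\ell)$, so the cubes can be packed after rounding their sides up to powers of two.

On a site of volume $V$, take a smooth bump that is positive exactly on the site. Require it to equal $c\,\ell^{-3s}V^{s/d}$ on a *plateau* occupying all but a fraction $\ell^{-3}$ of the site. The bumps can be chosen so that every signed sum of them belongs to $\mathcal B$. Since $(\Lambda/\epsilon)^{d/s}\ge m$, all heights are at least $\ell^{-C}\epsilon/\Lambda$. The heights of the share sites are at least $\ell^{-C}\sigma/\Lambda$.

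Our inputs will be such signed sums. Given the layout, the readings reveal exactly the signs of the sites that are hit. For disjoint sets $Q_i$, a union bound gives
$$\mathbb P(\text{all }Q_i\text{ are hit})\le\prod\nolimits_i m|Q_i|. \tag{B.7}$$

**Step 2: a random problem.** A *probe* is a pair $\gamma=(Q,j)$, where $Q$ is a payload site and $1\le j\le K$. For each probe, independently choose one uniform gate site from each block of the group of $Q$. Call the resulting set $\Gamma_\gamma$. Also choose independent uniform signs $c_{t,\gamma}$ for $t\in\{\pm1\}^r$.

Given $(\Gamma,c)$, generate an input as follows. Draw a uniform sign $g$, and draw the share signs uniformly subject to having product $g$. Draw the index signs $t$ and the gate signs independently and uniformly. Let $\chi_\gamma$ be the product of the signs in $\Gamma_\gamma$. Finally, draw the payload signs $\xi_Q$ conditionally independently, with means
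$$a\,g\sum_{j\le K}c_{t,(Q,j)}\,\chi_{(Q,j)} .$$

By Hoeffding's inequality, these means lie in $[-1,1]$ for all $t$, $Q$ and gate signs, except with probability at most $2^{\ell^4+C\ell}e^{-\ell^6/2}$ over $c$. On this negligible event, use zero means instead.

Let $z_i$ and $A_i$ be the centers and heights of the share sites. Define the constant output function
$$\mathcal G(u)=\alpha\prod_{i\le\ell}\operatorname{clip}(u(z_i)/A_i),\qquad\alpha=\ell^{-C_2}\sigma .$$
For large $C_2=C_2(s,d)$, this operator is $\Lambda$-Lipschitz. On our inputs it equals $\alpha g$.

Call a layout *ordinary* if it hits every index plateau and misses some share site. The other layouts have negligible probability, at most $\ell e^{-m/(2\ell^2)}+p^\ell$.

**Step 3: visible probes.** A probe $\gamma=(Q,j)$ is *visible* if $Q$ and all sites of $\Gamma_\gamma$ are hit. By (B.7), this has probability at most $p^{w+1}/R$. Requiring exactly one sensor in each of these sites gives the lower bound
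$$\frac{m(m-1)\cdots(m-w)}{m^{w+1}}\Big(1-\frac{(w+1)p}m\Big)^m\frac{p^{w+1}}R\ge\frac{p^{w+1}}{2R}.$$
Thus the number $n_X$ of visible probes satisfies $\nu/2\le\mathbb En_X\le\nu$.

We will use $(p+\ell^{-3})^w\le ep^w$. For distinct probes, it gives $\mathbb Ep^{|\Gamma_\gamma\cup\Gamma_{\gamma'}|}\le ep^{2w}$. Separating pairs with different and equal payload sites, we get
$$\mathbb E[n_X(n_X-1)]\le e\nu^2+e\nu Kp^w\le Cp\nu, \tag{B.8}$$
because $Kp^w\le1/N\le p$. In particular, $\mathbb P(n_X=1)\ge\nu/3$.

**Step 4: the likelihood.** Let $L_g$ be the density of the observed gate and payload signs with respect to uniform signs, given $(\Gamma,c,X,t,g)$. Expand the product over the observed payload sites and average over the unobserved gate signs. Outside the negligible event of Step 2,
$$L_g=\sum_{\mathcal S}(ag)^{|\mathcal S|}\,\mathbf 1_{\mathcal S}\prod_{\gamma=(Q,j)\in\mathcal S}c_{t,\gamma}\,\xi_Q\chi_\gamma .$$
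Here $\mathcal S$ ranges over sets of probes with distinct payload sites. The indicator requires that every site occurring an odd number of times in the product is hit. For all $c$, define $M$ and $W_g$ by
$$L_g=1+gM+W_g,\qquad M=a\sum_{\gamma=(Q,j)\text{ visible}}c_{t,\gamma}\,\xi_Q\chi_\gamma .$$

Let $\mathbb E_0$ average over $(\Gamma,c,X)$ and over independent uniform test signs. Different terms of the expansion are orthogonal in $c$. In particular, $\mathbb E_0M^2\le a^2\nu$.

To estimate $W_g$, consider a group that meets $\mathcal S$. In each of its blocks, all gate signs cancel with probability at most $\ell^{-3}$, as one sees by conditioning on all but one probe. The blocks are independent. By (B.7),
$$\mathbb E\mathbf 1_{\mathcal S}\le(p/R)^{|\mathcal S|}(ep^w)^{\#\{\text{groups meeting }\mathcal S\}} .$$

Put $z=a^2Kp=\ell^{-8}$, so that $Nzp^w=a^2\nu$. Sets of size at least two within one group contribute at most $Nep^w(e^z-1-z)$ to $\mathbb E_0W_g^2$. Sets meeting several groups contribute at most $e^x-1-x$, where $x=Nep^w(e^z-1)\le Ca^2\nu$. The exceptional values of $c$ contribute negligibly, since there $|W_g|=|M|\le mK$. Therefore, with $W=\max\{|W_+|,|W_-|\}$,
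$$\mathbb E_0W^2\le Cp\,a^2\nu,\qquad\mathbb E_0(L_g-1)^2\le3a^2\nu. \tag{B.9}$$

Put $\bar L=(L_++L_-)/2$ and $F=(L_+-L_-)/(2\bar L)$, with $F=0$ where $\bar L=0$. On ordinary layouts, the observed signs have density $\bar L$, and $f^*=\alpha F$. Moreover,
$$F-M=\tfrac12(W_+-W_-)-\tfrac12F(W_++W_-).$$
Since $|F|\le1$, it follows that
$$|F-M|\le W,\qquad|\bar L-1|\le W. \tag{B.10}$$

**Step 5: the benchmark is accurate.** Put $M'=M$ if the layout is ordinary, exactly one probe is visible, and all plateaus of that probe are hit. Otherwise put $M'=0$. By (B.7) and (B.8), up to a negligible term,
$$\mathbb E_0(M-M')^2\le a^2\big(Cp\nu+(w+1)\ell^{-3}\nu\big)\le Cp\,a^2\nu. \tag{B.11}$$

For each fixed layout, $\alpha M'$ is realized by a member of $\mathcal H$. To see this, take one reading from each relevant plateau and divide it by its height. If $\bar v$ is the vector of normalized index readings, then
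$$\phi(\bar v)=\sum_{t'\in\{\pm1\}^r}c_{t',\gamma}\,(1-\|\bar v-t'\|_1)_+ \tag{B.12}$$
returns $c_{t,\gamma}$. The summands have disjoint supports, so $\phi$ is $r$-Lipschitz.

The product of this sign with the $w+1$ probe signs is a $1$-Lipschitz piecewise linear function of their sum. We obtain a network of bounded depth with $O(\ell T+\ell^2)\le S$ parameters and weights at most $\ell^C\Lambda/\epsilon\le2^{4s\ell}$. Its Lipschitz constant is at most $\alpha a\ell^C\Lambda/\epsilon$. This is at most $\Lambda$ for large $C_2$, because $\sigma a\le\epsilon$.

By (B.10) and $|F-M'|\le2$, we have $\bar L(F-M')^2\le2(F-M')^2+W^2$. Hence (B.9)–(B.11) give
$$\mathbb E_{\Gamma,c}\,\mathrm{App}\le Cp\,\alpha^2a^2\nu. \tag{B.13}$$

**Step 6: every accurate predictor carries much information.** Let $\hat f$ be determined by a random element $\mathcal D$ whose mutual information with $c$ satisfies
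$$I(c;\mathcal D\mid\Gamma)\le\ell^{-4}B_\epsilon. \tag{B.14}$$
We may assume that $\hat F=\hat f/\alpha$ lies in $[-1,1]$. Include $\mathcal D$ and the test point $y$ in $\mathbb E_0$.

Put $\hat c_{t,\gamma}=\mathbb E[c_{t,\gamma}\mid\mathcal D,\Gamma]$. Pinsker's inequality and independence of the signs give
$$\sum_{t,\gamma}\mathbb E\hat c_{t,\gamma}^2\le2I(c;\mathcal D\mid\Gamma).$$

If $\gamma$ is the only visible probe, the conditional variance of $M$ under $\mathbb E_0$, given $\mathcal D$, $\Gamma$ and the test variables, is $a^2(1-\hat c_{t,\gamma}^2)$. Given $\Gamma$, each probe is visible with probability at most $\nu/(NRK)$. By (B.6) and (B.14),
$$\mathbb E_0(\hat F-M)^2\ge a^2\nu\Big(\frac13-\frac{2I(c;\mathcal D\mid\Gamma)}{TNRK}\Big)\ge\frac{a^2\nu}4 .$$

If $\bar L<1/2$, then $W>1/2$. Thus $(\hat F-F)^2\le2\bar L(\hat F-F)^2+16W^2$. With (B.9) and (B.10), this yields $\mathbb E\,\mathscr E(\hat f)\ge\alpha^2a^2\nu/20$ for large $\ell$. Subtracting $\ell$ times (B.13), we obtain
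$$\mathbb E\big[\mathscr E(\hat f)-\ell\,\mathrm{App}\big]\ge\alpha^2a^2\nu/40\ge\ell^{-C}\epsilon^2. \tag{B.15}$$
Some fixed $(\Gamma,c)$ therefore satisfies the same inequality.

**Step 7: conclusion.** For Theorem 3.4(ii), let $\mathcal D$ consist of the model list and the index of its best member. The list is independent of $(\Gamma,c)$, so (B.14) holds and (B.15) proves the claim.

For Theorem 3.3(ii), take $\epsilon=\epsilon_n$. Let $\mathcal D$ be the training data, augmented by $t$ and $g$ for each sample and by any randomness of the learner. Compare its law with the law obtained when all payload means are zero. Since relative entropy is at most the $\chi^2$ divergence, (B.9) and (B.1) give
$$I(c;\mathcal D\mid\Gamma)\le3na^2\nu\le3\ell^{-8}n\epsilon_n^2/\sigma^2\le\ell^{-4}B_{\epsilon_n}.$$
Thus (B.15) supplies the term $\epsilon_n^2$.

For the term $S/n$, use only the index sites. Give $T-1$ values of $t$ probability $1/(2n)$ each, and put the remaining mass on the last value. Let $\mathcal G(u)$ be $\ell^{-C}$ times the function (B.12), with independent random signs as coefficients, evaluated at the normalized values of $u$ at the centers of the index sites.

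This operator is $1$-Lipschitz for large $C$. It is realized in $\mathcal H$ whenever all index plateaus are hit, so $\mathrm{App}$ is negligible. Each rare value of $t$ is absent from the training data with probability at least $1/2$, and its sign is then unknown. The average excess risk is consequently at least $\ell^{-C}S/n$. Taking the worse of the two problems completes the proof. ∎

### B.4 Proof of Theorem 3.6

**The problem.** Take $q$, $r$, $\kappa$ and $e=(e_0,\dots,e_r)$ as in Assumption 3.5. Condition on $|e_i|\le q/(8(r+1))$ for all $i$, which changes the law by $o(1)$ in total variation. For a uniform sign $g$, put
$$b_g=\Big(\frac{1+g}2\cdot\frac{q-1}2,\,0,\dots,0\Big)\in\mathbb F_q^{r+1}.$$
Let $P$ be a polynomial over $\mathbb F_q$ of degree less than $m$. Its top $r+1$ coefficients are $e+b_g$, and its other coefficients are independent and uniform.

Divide $D$ into $\lambda q^2+1$ equal slabs. Each carries a smooth bump that equals $A_0=c(m^2\lambda q^2)^{-s}$ on a plateau occupying a fraction $1-m^{-2}$ of the slab. One slab, the target, has coefficient $g$. Index the others by $(\alpha,j,\beta)\in\mathbb F_q\times\{1,\dots,\lambda\}\times\mathbb F_q$. Such a slab has coefficient $v/q$, where
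$$v=P(\alpha)+\beta\kappa_j \bmod q,\qquad v\in\{0,\dots,q-1\}.$$
This defines a measure $\mu$ on $\mathcal B$. Let $\mathcal G(u)=\operatorname{clip}(u(z_0)/A_0)$, where $z_0$ lies on the target plateau. Then $\mathcal G(u)=g$, and $\mathcal G$ has Lipschitz constant at most $m^C$.

**The readings form a ciphertext.** Call a layout *good* if all sensors lie on plateaus other than the target, their indices $\alpha_i$ are distinct, and each value of $j$ occurs at least $r+1$ times. Since $q\ge m^3$ and $m/\lambda=\lambda^2\gg r$, this has probability $1-O(1/m)$. Conditionally on goodness and on all $(\alpha_i,j_i)$, the $\beta_i$ are independent and uniform.

Let $W:\mathbb F_q^m\to\mathbb F_q^{r+1}$ map values at the $\alpha_i$ to the top $r+1$ coefficients of their interpolating polynomial. A nonzero vector in $\ker W$ comes from a polynomial of degree at most $m-r-2$, so it has at least $r+2$ nonzero entries. Hence any $r+1$ columns $W_i$ are linearly independent.

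The vector $v$ of observed symbols satisfies
$$Wv=A\kappa+e+b_g,\qquad A_{\cdot j}=\sum_{i:\,j_i=j}\beta_iW_i. \tag{B.16}$$
The linear map $(\beta_i)\mapsto A$ is surjective, so $A$ is uniform. Because the lower coefficients of $P$ are uniform, $v$ is conditionally uniform among the solutions of (B.16).

**Parts (i) and (ii).** Let $a_0,\dots,a_r$ be the rows of $A$. The events $a_0=\sum_{i\ge1}z_ia_i$, for $z\in\{0,1\}^r$, are pairwise independent and have probability $q^{-\lambda}$. Since $2^r\ge q^{2\lambda}$, Chebyshev's inequality shows that one of them occurs with probability at least $1-q^{-\lambda}$.

Fix such a $z$, which depends only on the layout. By (B.16), the residue $(1,-z)Wv$ lies within $q/8$ of $0$ if $g=-1$, and within $q/8$ of $(q-1)/2$ if $g=1$.

Thus $g$ is a function of one integer linear form in the symbols, with values in $[0,mq^2]$. Piecewise linear interpolation of this function gives an exact ReLU network of bounded depth. Its size, weights and Lipschitz constant are at most $m^C$. This proves (i).

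It follows that $\mathrm{App}$ and $\mathcal R(f^*)$ are $O(1/m)$. Theorem 3.3(i), with $n$ a sufficiently large power of $m$, gives (ii).

**Part (iii).** Given a challenge $(A,b)$, proceed as follows:

1. Sample the $(\alpha_i,j_i)$ conditionally on goodness.
2. Sample $(\beta_i)$ uniformly among the preimages of $A$, and place the sensors uniformly on the corresponding plateaus.
3. Draw $g$ and $y$, and sample $v$ uniformly subject to $Wv=b+b_g$.
4. Evaluate the clipped predictor $f$ on the resulting readings, and accept with probability $(1+gf)/2$.

These steps use sampling and linear algebra over $\mathbb F_q$. They can be implemented, up to error $o(1)$, by a polynomial-size circuit.

If $b=A\kappa+e$, the simulated sample has the true law conditioned on a good layout. If $b$ is uniform, the arguments of $f$ are independent of $g$. Assumption 3.5 therefore forces $\mathbb E[gf]=o(1)$ under the true law. Clipping does not increase the risk, and
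$$\mathcal R(f)=1-2\,\mathbb E[gf]+\mathbb Ef^2\ge1-o(1).$$

Finally, a VIDON of the stated size performs polynomially many affine maps, activations, products and softmax operations. Its intermediate values and Lipschitz constants are at most $2^{\operatorname{poly}(m)}$, when softmax is evaluated after subtracting its largest argument. Computing with polynomially many bits therefore evaluates it within $o(1)$ by a polynomial-size circuit. ∎
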